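# Scheduling Chains of Unit Jobs on One Machine: Size versus Gap of Linear and Semidefinite Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A fixed number $m\ge2$ of chains of unit jobs compete for $n$ time-slots of one machine, and each job earns a nonnegative revenue that depends on its slot. We determine how large a relaxation of the time-indexed polytope must be to have integrality gap at most $\rho$ for all such revenues. Suppose that each chain has $\Omega(n)$ jobs and that $1\le\rho<m$ is fixed. The minimum size is then $n^{\lceil m/\rho\rceil+1+o(1)}$, both for partial schedules and for complete schedules with $\Omega(n)$ idle slots. For complete schedules without idle slots the exponent is capped at $m$. The upper bound is attained by a linear program. The lower bound holds for semidefinite programs with arbitrary auxiliary variables, even for 0-1 revenues. In particular, for partial schedules of two such chains, dynamic programming gives an exact formulation of size $O(n^3)$, while every relaxation of size $O(n^{3-\varepsilon})$ has gap at least $2-o(1)$. A gap of 2 is already achieved by ignoring that the chains share the machine.

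**Keywords:** One-Machine Scheduling, Extended Formulations, Integrality Gap, Semidefinite Programming.

## 1 Introduction

This paper asks how many constraints are needed to obtain a good upper bound for the following problem.

**Problem 1** *The unit jobs of $m$ disjoint chains $J_1,\dots,J_m$ are to be placed in distinct slots of the horizon $\{1,\dots,n\}$, each chain in its own order. Job $j$ of $J_i$ earns $c^i_{jt}$ if it is placed in slot $t$. Find a schedule of maximum total revenue.*

Following Arbib, Labbé and Servilio [2], we distinguish three variants. In the *partial* problem PSP$_m$, any initial segment of each chain may be scheduled. In the *complete* problem CSP$_m$, every job is scheduled. The *shuffling* problem ShP$_m$ is the complete problem with as many jobs as slots. For fixed $m$, dynamic programming solves all three in polynomial time.

*Related problems and applications*

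Chains competing for slots model users who share a transmission channel [3]; further applications are described in [2]. Deciding whether a word is an interleaving of $m$ given words is a case of ShP$_m$ with 0-1 revenues. Its parameterized complexity and its connection with scheduling are studied by van Bevern et al. [22].

*Literature*

Facets of time-indexed one-machine polytopes were investigated by Crama and Spieksma [5] and by van den Akker et al. [23]. For chains, the closest work is [2]. It describes the polytopes of PSP$_1$ and ShP$_2$ completely and gives families of facets for PSP$_2$ and CSP$_2$. It leaves open the complete description of the last two polytopes, the general form of their clique inequalities in the partial case, and the extension to $m>2$. An exact formulation with auxiliary variables can be read off the dynamic program, as in Martin et al. [15].

Lower bounds for formulations with auxiliary variables rest on the factorization theorem of Yannakakis [24] and its semidefinite and approximate versions [4, 9, 10]. Superpolynomial bounds are known for linear formulations of matching [19] and of makespan scheduling on parallel machines [21]. Faenza et al. [8] show that formulations based on treewidth are nearly optimal for some 0-1 sets. Within the polynomial range, Pelleriti and Pokutta [17] recently proved a near-cubic bound for exact linear formulations of spanning trees.

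Lee, Raghavendra and Steurer [14] derive lower bounds on semidefinite size from lower bounds on sum-of-squares degree. Kothari and Lin [13] and Pelleriti and Pokutta [18] obtain much stronger bounds, exponential in the case of [18], by applying noise to the factors. These results give the logarithm of the size at best up to a constant factor, which does not distinguish $n^2$ from $n^3$.

*Motivation*

The time-indexed formulation has $O(n^2)$ constraints, whereas the exact formulation has $O(n^{m+1})$. One reason to look for valid inequalities is the hope of recovering much of the strength of the second at a size close to that of the first. A list of facets does not tell whether this is possible. To decide it, one must find the best gap among all relaxations of a given size.

*This paper*

We answer this question for every fixed $m$, up to a factor $n^{o(1)}$ in the size, when the chain lengths are proportional to $n$ (Theorem 2.1). Imposing the exact formulation on every set of $k$ chains gives size $O(n^{k+1})$ and gap at most $m/k$ for nonnegative revenues. For PSP$_m$ and $1\le k<m$, we show that no linear or semidefinite relaxation of size $O(n^{k+2-\varepsilon})$ improves this gap by a constant. With four chains, for example, the best asymptotic gap takes the values $4,\,2,\,4/3,\,1$, and it drops only when the size exponent reaches $3$, $4$ and $5$. The same holds for CSP$_m$ with $\Omega(n)$ idle slots. For ShP$_m$ the gap becomes 1 already at exponent $m$.

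For these instance sizes, dynamic programming therefore gives a complete description of essentially minimum size. For PSP$_2$, all inequalities of [2] together with all clique inequalities of the conflict graph still leave a gap tending to 2.

The proof has three parts.

- Theorem 3.1 bounds the order of a semidefinite factorization with only a polylogarithmic loss. It uses the pseudo-density framework of [14], and noise as in [13, 18]. Our application needs a version in which rows and columns each point into tables held by the other.
- Theorem 3.2 concerns equations that $k$ chains can rarely satisfy together, although low-degree sums of squares cannot exclude that all $m$ chains nearly always do. The pseudo-density is of the kind introduced by Grigoriev [11] and Schoenebeck [20]; a truncated noise kernel also appears in [18]. The use of polynomials to compare a few large choices through many small tests is inspired by distributed PCPs [1].
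- Section 4 enforces these equations using only the machine capacity and 0-1 revenues.

Section 2 states the result and proves the upper bound. Section 3 contains the two tools, and Section 4 applies them to the three scheduling problems.

## 2 Problem formulation, main theorem and general properties

Write $[q]=\{1,\dots,q\}$. Let $J_i=[n_i]$ and $n_0=n-\sum_{i=1}^m n_i\ge0$. A *schedule* is a word $w$ of length $n$ over $\{0,1,\dots,m\}$ in which each letter $i\ge1$ occurs at most $n_i$ times. The $j$-th occurrence of $i$ is the slot of job $j\in J_i$, and $0$ marks an idle slot. The schedule is *complete* if each $i\ge 1$ occurs exactly $n_i$ times.

For any word $w$, let $N_i^w(t)$ be the number of letters $i$ among its first $t$ letters. The incidence vector $x(w)$ of a schedule is the 0-1 vector with

$$x^i_{jt}(w)=1\iff w_t=i\ \text{ and }\ N^w_i(t)=j .$$

Let $P^m_{PS}$ be the convex hull of these vectors, and $P^m_{CS}$ the convex hull of those of complete schedules. We write $P^m_{Sh}$ for the latter when $n_0=0$.

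Let $P$ be one of these polytopes. A *semidefinite relaxation of size $r$* is a set

$$Q=\{x:\ (x,y)\in\mathcal L\ \text{ and }\ \mathcal A(x,y)\succeq0\ \text{ for some }y\}\supseteq P,$$

where $\mathcal L$ is an affine space and $\mathcal A$ is an affine map into the real symmetric matrices of order $r$. A *linear relaxation*, with $r$ inequalities, is the case of diagonal $\mathcal A$. We say that $Q$ has *gap at most $\rho$* on a class of revenues if

$$\sup_{x\in Q}c\cdot x\le\rho\max_{x\in P}c\cdot x$$

for every $c$ in the class. Thus $Q$ may depend on $n,n_1,\dots,n_m$ in any way, but not on $c$.

**Theorem 2.1** *Fix $m\ge2$, $1\le\rho<m$ and $\kappa>0$, and let $k=\lceil m/\rho\rceil$. Put $k^*=k$ if $P$ is $P^m_{PS}$ or $P^m_{CS}$, and $k^*=\min\{k,m-1\}$ if $P=P^m_{Sh}$.*

*(i) $P$ has a linear relaxation of size $O(n^{k^*+1})$ with gap at most $\rho$ on nonnegative revenues.*

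*(ii) Suppose that $n_1,\dots,n_m\ge\kappa n$ and, in the case of $P^m_{CS}$, also $n_0\ge\kappa n$. For every $\varepsilon>0$ and all sufficiently large $n$, every semidefinite relaxation of $P$ with gap at most $\rho$ on 0-1 revenues has size at least $n^{k^*+1-\varepsilon}$.*

*Proof of (i).* For $K\subseteq[m]$ with $|K|=k$, let $x^K$ consist of the variables of the chains in $K$, and let $P^K$ be the projection of $P$ on them. The other chains can always be placed in the free slots, so $P^K$ is the partial or complete scheduling polytope of the chains in $K$.

Its schedules are paths in an acyclic graph with nodes $(t,(N_i(t))_{i\in K})$ and $O(n^{k+1})$ arcs. Hence $P^K$ is a linear image of a unit flow polytope with $O(n^{k+1})$ inequalities. For ShP$_m$ with $k=m$ we have $t=\sum_iN_i(t)$, and $O(n^m)$ arcs suffice.

Let $Q=\{x: x^K\in P^K\text{ for all such }K\}$. For $c\ge0$ and $x\in Q$, each $c^K\cdot x^K$ is at most the optimum over $P$. The average of these numbers is $(k/m)\,c\cdot x$, so the gap is at most $m/k\le\rho$. Note that $Q=P$ when $k=m$. $\square$

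Part (ii) is proved in Section 4. It starts from the following standard fact [9, 10, 24].

**Observation 2.1** *Let $Q$ be a semidefinite relaxation of size $r$. To each $x\in Q$ and each affine function $\varphi$ that is nonnegative on $Q$, one can assign positive semidefinite matrices $A_x$ and $B_\varphi$ of order $r+1$ such that $\varphi(x)=\operatorname{tr}(A_xB_\varphi)$.*

*Proof.* Replace $\mathcal L$ by the affine hull of the feasible pairs $(x,y)$. Restrict the matrices to the range of $\mathcal A$ at a relative interior point of the feasible set. The feasible set is unchanged, and the system is now strictly feasible. By semidefinite duality, $\varphi(x)=\operatorname{tr}(\mathcal A(x,y)B)+b$ on $\mathcal L$ for some $B\succeq0$ and $b\ge0$. Choose a feasible $y$ for each $x$, and take $A_x=\mathcal A(x,y)\oplus(1)$ and $B_\varphi=B\oplus(b)$, padded with zeros. $\square$

## 3 Factorizations and pseudo-densities

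### 3.1 A lower bound on semidefinite factorizations

Let $\mathcal V$ be a set of $\nu$ variables with finite domains, partitioned into $\mathcal V_1$ and $\mathcal V_2$. Let $\Omega$ be the product of the domains, with the uniform distribution. Each variable has a finite set of *addresses*. A *table* for the variable assigns a value in its domain to each address.

- A *row* $(a,Y)$ consists of an address for each variable of $\mathcal V_1$ and a table for each variable of $\mathcal V_2$.
- A *column* $(b,Z)$ consists of an address for each variable of $\mathcal V_2$ and a table for each variable of $\mathcal V_1$.

A row and a column select one entry of every table, and hence a point $\xi=(Z[a],Y[b])\in\Omega$.

We take $a,b,Y,Z$ independent. The tables are uniform, while the address vectors $a$ and $b$ have arbitrary given distributions. For $U\subseteq\mathcal V$, let $\pi(U)$ be the largest probability with which the addresses of the variables in $U$ take prescribed values. By independence, $\pi(U)=\pi(U\cap\mathcal V_1)\,\pi(U\cap\mathcal V_2)$.

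Suppose that some subsets of $\mathcal V$ are declared *good*. A function $D:\Omega\to\mathbb R$ is a *pseudo-density* if $\mathbb E[D\psi^2]\ge0$ whenever $\psi$ is a sum of real functions, each depending only on the variables of one good set. We impose no normalization on $D$.

**Theorem 3.1** *Let $f:\Omega\to[0,1]$, and let $D$ be a pseudo-density with $\mathbb E[Df]<0$. Suppose that*

$$f(Z[a],Y[b])=\operatorname{tr}\big(A(a,Y)\,B(b,Z)\big)$$

*for all rows and columns of positive probability, where $A$ and $B$ are positive semidefinite of order $r$. Then*

$$r\,(\ln 2r)^\nu\ \ge\ \frac{c_0}{\pi^*},\qquad\text{where }\ \pi^*=\max\{\pi(U):U\text{ is not good}\},$$

*and $c_0>0$ depends only on $\nu$, $f$ and $D$.*

*Proof.* We may take $r$ minimal. Scale $D$ so that $|D|\le1$, and put

$$\delta=-\mathbb E[Df],\qquad \eta=\frac{\delta}{2\nu+8},\qquad \ell=\eta^{-3}\ln 2r .$$

Both $\mathbb EA$ and $\mathbb EB$ are nonsingular, since otherwise all factors could be compressed to the range of one of them. Multiplying $A$ on both sides by $(\mathbb EA)^{-1/2}$, and $B$ by the inverse matrix, we may assume $\mathbb EA=I$. Write $\bar B=\mathbb EB$. For all columns and rows,

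$$\operatorname{tr}B\le1,\qquad \operatorname{tr}(\bar B^{1/2}A\bar B^{1/2})\le1, \tag{1}$$

because these traces are averages of values of $f$.

For fixed addresses, a matrix-valued function $X$ of the tables has an orthogonal decomposition $X=\sum_SX_S$ over sets $S$ of table entries [16, Chapter 8]. The component $X_S$ depends only on the entries in $S$ and has mean zero in each of them. Let $X_\le$ and $X_>$ be the sums over $|S|\le\ell$ and $|S|>\ell$. Put

$$\|X\|^2=\mathbb E_{Y,Z}\operatorname{tr}(X^{\mathsf T}X),$$

which is a function of the addresses.

Let $T_\tau X=\sum_Se^{-\tau|S|}X_S$. This is the expectation of $X$ after each entry is independently resampled with probability $1-e^{-\tau}$. We also use the form

$$\mathcal E(X,X')=\sum_S|S|\,\mathbb E\operatorname{tr}(X_S^{\mathsf T}X'_S)=\tfrac12\sum_\iota\mathbb E\operatorname{tr}\big((X-X^{\iota})^{\mathsf T}(X'-X'^{\,\iota})\big),$$

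where the superscript $\iota$ means evaluation after resampling entry $\iota$.

*Step 1: smoothing.* Let $C(b,Z)\succeq0$ have order $r$ and trace at most 1, and write $C_\tau=T_\tau C$. We claim that

$$\mathbb E\,\|(C_\tau^{1/2})_>\|^2\le\eta^2\quad\text{for some }\tau\in(0,\eta). \tag{2}$$

The function $\Phi(\tau)=\mathbb E\operatorname{tr}(C_\tau\ln C_\tau)$ is continuous for $\tau\ge0$ and takes values in $[-\ln2r,0]$. For fixed $b$, all matrices $C_\tau(b,Z)$ with $\tau>0$ have the same range, and we take logarithms on that range. Since $\mathbb E\operatorname{tr}C_\tau$ is constant, $\Phi'(\tau)=-\mathcal E(C_\tau,\ln C_\tau)$ for $\tau>0$. The mean value theorem gives $\tau\in(0,\eta)$ with $\mathcal E(C_\tau,\ln C_\tau)\le\eta^{-1}\ln2r$.

For positive numbers, $(x-y)(\ln x-\ln y)\ge4(\sqrt x-\sqrt y)^2$. This inequality, familiar from the study of logarithmic Sobolev inequalities [6], follows by applying Cauchy–Schwarz to $\int_y^xt^{-1/2}dt$. Let $X,X'$ be positive definite, with orthonormal eigenvectors $u_i,v_j$ and eigenvalues $x_i,y_j$. For any real functions $\varphi,\psi$,

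$$\operatorname{tr}\big[(\varphi(X)-\varphi(X'))(\psi(X)-\psi(X'))\big]=\sum_{i,j}\langle u_i,v_j\rangle^2(\varphi(x_i)-\varphi(y_j))(\psi(x_i)-\psi(y_j)).$$

The scalar inequality therefore yields $\mathcal E(C_\tau,\ln C_\tau)\ge4\,\mathcal E(C_\tau^{1/2},C_\tau^{1/2})$. The right-hand side is at least $4\ell\,\mathbb E\|(C_\tau^{1/2})_>\|^2$, which proves (2).

By (1), we can apply (2) to $B$, and its analogue for rows to $\bar B^{1/2}A\bar B^{1/2}$. With the resulting times $\tau$ and $\tau'$, define

$$R=(T_\tau B)^{1/2},\qquad F=\bar B^{-1/2}\big(\bar B^{1/2}(T_{\tau'}A)\bar B^{1/2}\big)^{1/2},\qquad G=F^{\mathsf T}R .$$

Then $RR^{\mathsf T}=T_\tau B$ and $FF^{\mathsf T}=T_{\tau'}A$. Hence $\operatorname{tr}(G^{\mathsf T}G)=\tilde f(\xi)$, where $\tilde f$ is the expectation of $f$ after each variable is resampled with a probability of at most $\eta$. In particular,

$$0\le\tilde f\le1,\qquad|\tilde f-f|\le\nu\eta . \tag{3}$$

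Put $G_0=F_\le^{\mathsf T}R_\le$, so that $G-G_0=F^{\mathsf T}R_>+F_>^{\mathsf T}R_\le$. Rows and columns are independent, $\mathbb E[FF^{\mathsf T}]=I$, and $\mathbb E[R_\le R_\le^{\mathsf T}]\preceq\bar B$ by orthogonality. Thus (2) gives

$$\mathbb E\|F^{\mathsf T}R_>\|^2=\mathbb E\|R_>\|^2\le\eta^2,\qquad \mathbb E\|F_>^{\mathsf T}R_\le\|^2\le\mathbb E\|\bar B^{1/2}F_>\|^2\le\eta^2 .$$

It follows that

$$\mathbb E\|G-G_0\|\le2\eta. \tag{4}$$

*Step 2: the sets that are not good.* Fix $a$ and $b$. For $U\subseteq\mathcal V$, let $\Pi_U$ keep the components whose set $S$ contains the addressed entries of the variables in $U$ and no other addressed entry. These orthogonal projections sum to the identity. With $U_i=U\cap\mathcal V_i$, we have $\Pi_UG_0=(\Pi_{U_2}F_\le)^{\mathsf T}(\Pi_{U_1}R_\le)$. Since $Y$ and $Z$ are independent,

$$\|\Pi_UG_0\|\le\|\Pi_{U_2}F_\le\|\,\|\Pi_{U_1}R_\le\| .$$

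A fixed set of at most $\ell$ entries contains the addressed entries of all variables of $U_1$ with probability at most $\ell^{|U_1|}\pi(U_1)$. As $R$ does not depend on $a$,

$$\mathbb E\|\Pi_{U_1}R_\le\|^2\le\ell^{|U_1|}\pi(U_1)\operatorname{tr}\bar B\le\ell^{|U_1|}\pi(U_1).$$

In the same way, $\mathbb E\|\Pi_{U_2}F_\le\|^2\le\ell^{|U_2|}\pi(U_2)\,r$. Cauchy–Schwarz now gives $\mathbb E\|\Pi_UG_0\|\le\sqrt{r\ell^\nu\pi(U)}$.

Let $G'=\sum_{U\text{ good}}\Pi_UG$. Using (4), we obtain

$$\mathbb E\|G-G'\|\le2\eta+2^\nu\sqrt{r\ell^\nu\pi^*}. \tag{5}$$

*Step 3: testing with $D$.* Fix $a$, $b$ and all entries that are not addressed. Each coefficient of $G'$ is then a sum of functions of $\xi$, each depending on one good set. Hence $\mathbb E_{Y,Z}[D(\xi)\operatorname{tr}(G'^{\mathsf T}G')]\ge0$.

By (3), the same expression with $G$ in place of $G'$ is at most $-\delta+\nu\eta$. Also $\|G'\|\le\|G\|\le1$. Therefore, for all $a$ and $b$,

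$$\delta-\nu\eta\le\|G'-G\|\,\|G'+G\|\le2\|G-G'\| .$$

Comparing with (5) gives $2^\nu\sqrt{r\ell^\nu\pi^*}\ge\delta/4$. This proves the theorem with $c_0=\delta^2\eta^{3\nu}4^{-\nu-2}$. $\square$

### 3.2 A system of equations

Fix $2\le k\le m$. Let $p>m$ be a prime, $\mathbb F=\mathbb F_p$ and $d=\lfloor\sqrt p\rfloor$. Let $V$ and $\Sigma$ be the spaces of polynomials over $\mathbb F$ of degree less than $d$ and less than $k-1$, respectively. The variables are

$$z_1,\dots,z_m\in V,\qquad \mu=(\mu_1,\dots,\mu_m)\in V^m,\qquad \beta_s\in\Sigma\quad(s\in\mathbb F),$$

where $\mu$ counts as one variable. For $i\in[m]$ and $s\in\mathbb F$, put

$$e_{is}=z_i(s)+\mu_i(s)+i^{k-1}s^d-\beta_s(i).$$

In Section 4, chain $i$ will earn revenue in a period associated with $s$ when $e_{is}=0$.

**Observation 3.1** *Let $\alpha_1,\dots,\alpha_m\in V$. Call $s\in\mathbb F$ exceptional if some $\sigma\in\Sigma$ satisfies $\alpha_i(s)+i^{k-1}s^d=\sigma(i)$ for at least $k$ indices $i$. Then at most $\binom mk d$ elements are exceptional.*

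*Proof.* Fix a set $K$ of $k$ indices. By Lagrange interpolation there are $c_i\in\mathbb F$ such that, for every polynomial $\varphi$ of degree less than $k$, the sum $\sum_{i\in K}c_i\varphi(i)$ is its coefficient of degree $k-1$. If the equations hold for all $i\in K$, then $s^d+\sum_{i\in K}c_i\alpha_i(s)=0$. This monic polynomial in $s$ has at most $d$ roots. $\square$

Fix an integer $g\ge1$. Declare a set of variables *good* if either

- it contains only variables $z_i$, or
- it contains at most $k-1$ of the $z_i$, at most $g$ of the $\beta_s$, and possibly $\mu$.

**Theorem 3.2** *Fix $m,k,g$ and $0<\zeta<1$. For every sufficiently large prime $p$ there is a pseudo-density $D$ with $\mathbb ED=1+\zeta$ and*

$$\mathbb E\big[D\cdot\mathbf 1\{e_{is}=0\}\big]\ge1-\zeta\qquad\text{for all }i,s .$$

*Proof.* The set $\Omega$ is a vector space over $\mathbb F$. Let $\omega$ be a primitive complex $p$-th root of unity. For a matrix $u=(u_{is})$ over $\mathbb F$, let $|u|$ be the number of its nonzero columns, and put

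$$\chi_u=\omega^{\sum_{i,s}u_{is}e_{is}} .$$

Each $\chi_u$ is a character of $\Omega$ times a constant of modulus 1, and $\chi_u\chi_{u'}=\chi_{u+u'}$. Interpolation in $V$ and in $\Sigma$ gives two facts.

(a) If $|u|\le d$ and $\chi_u$ does not depend on $z_i$, then row $i$ of $u$ is zero. The same holds with $\mu_i$ in place of $z_i$.

(b) If column $s$ of $u$ has at most $k-1$ nonzero entries and $\chi_u$ does not depend on $\beta_s$, then this column is zero.

Put $\lambda=1+\binom m{k-1}$, $h=\lfloor d/(5\lambda)\rfloor$ and $\theta=1-\zeta$. Since $h$ grows like $\sqrt p$, for large $p$ we have

$$h\ge2g,\qquad \lambda\,p^{2g(m+1)}\,\theta^h\le\zeta . \tag{6}$$

Define the real functions

$$D_0=\sum_{|u|\le h}\theta^{|u|}\chi_u,\qquad D=D_0+\zeta .$$

By (a), $\mathbb E\chi_u=0$ whenever $0<|u|\le d$. Therefore

$$\mathbb E[D_0\chi_u]=\theta^{|u|}\,\mathbf 1\{|u|\le h\}\qquad\text{for }|u|\le d-h. \tag{7}$$

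This gives $\mathbb ED=1+\zeta$. Since $\mathbf 1\{e_{is}=0\}=\frac1p\sum_{c\in\mathbb F}\omega^{ce_{is}}$, it also gives $\mathbb E[D\,\mathbf 1\{e_{is}=0\}]\ge\theta$.

It remains to show that $D$ is a pseudo-density. Call a character good if it depends only on a good set of variables. It suffices to prove that the Hermitian matrix

$$\mathcal M=\big(\mathbb E[D_0\,\psi\,\overline{\psi'}]\big)_{\psi,\psi'\text{ good}}$$

has no eigenvalue below $-\zeta$, because replacing $D_0$ by $D$ adds $\zeta I$.

Assign one of $\lambda$ *types* to each good character. A character of type $0$ depends only on the $z_i$. For $K\subseteq[m]$ with $|K|=k-1$, a character of type $K$ depends only on the $z_i$ with $i\in K$, on $\mu$, and on at most $g$ of the $\beta_s$. Write $\propto$ for equality up to a constant factor. If $\psi$ and $\psi'$ have the same type, then

$$\psi\overline{\psi'}\propto\chi_u\ \text{ and }\ |u|\le d\quad\Longrightarrow\quad|u|\le2g . \tag{8}$$

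Indeed, for type $0$, fact (a) applied to the $\mu_i$ gives $u=0$. For type $K$, fact (a) shows that the rows outside $K$ vanish, and then (b) leaves at most $2g$ nonzero columns.

Join two good characters by an edge if $\psi\overline{\psi'}\propto\chi_u$ for some $|u|\le h$. The matrix $\mathcal M$ is block diagonal, with one block for each connected component.

Every component has diameter less than $2\lambda$. Otherwise there is a shortest path with exactly $2\lambda$ edges. Three of its vertices have the same type, and two of these are not consecutive. Their quotient is proportional to some $\chi_u$ with $|u|\le2\lambda h\le d$. By (8) and (6) they are adjacent, a contradiction.

Fix a component and a member $\psi_0$ of it. Up to constants of modulus 1, which do not affect eigenvalues, its members are $\psi_0\chi_u$ for $u$ in some set $\mathcal U$ with $|u|\le2\lambda h$. For $u,u'\in\mathcal U$ we have $|u-u'|\le4\lambda h\le d-h$. By (7), the block has entries

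$$\theta^{|u-u'|}\,\mathbf 1\{|u-u'|\le h\}.$$

By (8), two elements of $\mathcal U$ belonging to the same type differ in at most $2g$ columns. Hence $|\mathcal U|\le\lambda p^{2g(m+1)}$.

The matrix $(\theta^{|u-u'|})$ is positive semidefinite. Indeed, it is the entrywise product, over the columns $s$, of the positive semidefinite matrices with entries $\theta+(1-\theta)\mathbf 1\{u_{\cdot s}=u'_{\cdot s}\}$. Our block differs from it by at most $\theta^h$ in each entry. Its least eigenvalue is therefore at least $-|\mathcal U|\theta^h$, which is at least $-\zeta$ by (6). $\square$

## 4 PSP$_m$, CSP$_m$ and ShP$_m$

A chain can record information in the number of jobs it has completed. Nonnegative revenues cannot forbid a schedule from changing this information. We therefore arrange that such changes, and disagreements between chains, do not pay.

A family of words is *balanced* if each letter occurs equally often in all its members. We write $i^y$ for the letter $i$ repeated $y$ times.

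### 4.1 Forcing the chains to agree

The next theorem provides one pattern for each label. All chains can follow the same pattern, but two chains following different patterns are seldom on time together.

**Theorem 4.1** *Let $\Sigma$ be a finite set and $H\ge1$ an integer. There is a balanced family of words $W(\sigma)$, $\sigma\in\Sigma$, over $[m]$, and a nonempty set of disjoint intervals of positions, called windows, with the following properties.*

*(i) Every $W(\sigma)$ reads $12\cdots m$ in every window.*

*(ii) Let $w$ be any word of the same length over $\{0,\dots,m\}$. Let $i\ne i'$ be chains, $\sigma\ne\sigma'$ labels, and $o,o'$ integers. Then at most a fraction $1/H$ of the windows contain positions $t,t'$ with*

$$N_i^w(t)=o+N_i^{W(\sigma)}(t),\qquad N_{i'}^w(t')=o'+N_{i'}^{W(\sigma')}(t'). \tag{9}$$

*Proof.* Identify $\Sigma$ with $\{0,\dots,|\Sigma|-1\}$. Start from $W(\sigma)=12\cdots m$, with one window. We establish (ii) for one unordered pair $\{i,i'\}$ at a time.

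Let $\Lambda$ be the current length. Let $\varphi$ be the permutation

$$H,\dots,1,\quad 2H,\dots,H+1,\quad\dots,\quad H^2,\dots,H^2-H+1$$

of $[H^2]$. It has no monotone subsequence with more than $H$ terms; this is the classical extremal example for the Erdős–Szekeres theorem [7]. Put $\Delta=5H^2\Lambda$, $\Gamma=\Delta|\Sigma|H^2$ and $y_v=\Delta\sigma\varphi(v)$. Let $W'(\sigma)$ be the concatenation, for $v=1,\dots,H^2$, of the words

$$i^{\,y_v}\,(i')^{\Gamma-y_v}\ W(\sigma)\ i^{\,\Gamma-y_v}\,(i')^{y_v}.$$

The new family is balanced. The $v$-th copy of $W(\sigma)$ starts just after position $t_v=(v-1)(2\Gamma+\Lambda)+\Gamma$, whatever $\sigma$ is. Take as windows those of all copies. For a pair treated earlier, (ii) holds within each copy, with suitably changed offsets, and so it holds for $W'$.

Consider now $\{i,i'\}$. Let $\Lambda'\le\Lambda$ be the number of letters of $W(\sigma)$ other than $i$ and $i'$. Then

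$$N_i^{W'(\sigma)}(t_v)+N_{i'}^{W'(\sigma')}(t_v)-t_v=\Delta(\sigma-\sigma')\varphi(v)-(v-1)\Lambda' .$$

Suppose that (9), written for $W'$, holds in some window of copy $v$. Inside a copy every count grows by between $0$ and $\Lambda$. Both equations of (9) therefore hold at $t_v$ with error at most $\Lambda$. Consequently

$$N_i^w(t_v)+N_{i'}^w(t_v)-t_v=o+o'+\Delta(\sigma-\sigma')\varphi(v)+E_v,\qquad|E_v|\le(H^2+1)\Lambda<\Delta/2 .$$

The left-hand side is non-increasing in $v$, because a slot holds at most one job. Hence the integers $(\sigma-\sigma')\varphi(v)$ are non-increasing along the copies in which (9) occurs. So $\varphi$ is monotone on these copies, and there are at most $H$ of them among the $H^2$. $\square$

### 4.2 Reference schedules

Let $X$ be a word of length $\Lambda$, and let $v$ be a label from $\{0,\dots,\bar v\}$. Put

$$(y_1,\dots,y_m)=3\Lambda\,\big(v,\dots,v,(m-1)(\bar v-v)\big),\qquad\Gamma=3\Lambda m\bar v,$$

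and define

$$\langle X\rangle_v=1^{y_1}\cdots m^{y_m}\ X\ 1^{\Gamma-y_1}\cdots m^{\Gamma-y_m}.$$

We call $X$ the *core* of this word. The position of the core and the total number of added letters of each kind do not depend on $v$. Two different labels give values of $y_i$ that differ by at least $3\Lambda$, for every $i$.

Take $p,V,\Sigma$ as in Section 3.2 and $W$ as in Theorem 4.1. Number the elements of $\Sigma$ and of $V^m$ from $0$, so that they can serve as labels. Let $L$ and $q$ be positive integers.

- A *cell* with label $\sigma\in\Sigma$ is the word $\langle W(\sigma)\rangle_\sigma$.
- A *block* with label $\mu\in V^m$ is a word $\langle X\rangle_\mu$, where $X$ is a concatenation of $pL$ cells with arbitrary labels. These cells are indexed by $(s,l)\in\mathbb F\times[L]$ in a fixed order.

The cells form a balanced family, and so do the blocks. The length of a block is $\Lambda_0=C_0L$, where $C_0$ does not depend on $L$ or $q$.

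We now specify the rows and columns of Section 3.1, with $\mathcal V_1=\{z_1,\dots,z_m\}$ and $\mathcal V_2=\{\mu\}\cup\{\beta_s:s\in\mathbb F\}$.

- Each $z_i$ has address set $[mq]$. For PSP$_m$ and CSP$_m$, the vector $a$ is uniform on $[q]^m$. For ShP$_m$, the vector $(a_1,\dots,a_{m-1})$ is uniform on $[q]^{m-1}$ and $a_m=mq-\sum_{i<m}a_i$.
- The variable $\mu$ has address set $[q]$, and each $\beta_s$ has address set $[q]\times[L]$. Choose $b_0\in[q]$ and $l_s\in[L]$, $s\in\mathbb F$, independently and uniformly. The vector $b$ gives $\mu$ the address $b_0$ and $\beta_s$ the address $(b_0,l_s)$.

Only address vectors of positive probability are considered. With a row $(a,Y)$ we associate the word

$$1^{3\Lambda_0a_1}\cdots m^{3\Lambda_0a_m}\ 0^{3\Lambda_0(mq-\sum_ia_i)}$$

followed by $q$ blocks. The label of block $v$ is entry $v$ of the table of $\mu$. The label of its cell $(s,l)$ is entry $(v,l)$ of the table of $\beta_s$. We choose

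$$q=\left\lfloor\frac{\kappa n}{(3m+1)\Lambda_0}\right\rfloor, \tag{10}$$

so that the whole word has length at most $\kappa n$. For ShP$_m$ it contains no zeros. Under the hypotheses of Theorem 2.1(ii), it can therefore be extended to a feasible schedule of the variant considered. Fix one extension and call it the *reference schedule* of the row. Blocks, cells, cores and windows occupy the same slots in all reference schedules.

**Observation 4.1** *Let $w$ be any schedule, and let $w',w''$ be reference schedules. Suppose that*

$$N_i^w(t')=N_i^{w'}(t'),\qquad N_i^w(t'')=N_i^{w''}(t''),$$

*where $t'$ and $t''$ lie in windows of the same block. Then $w'$ and $w''$ have the same $a_i$ and give this block the same label. If $t'$ and $t''$ lie in the same cell, then $w'$ and $w''$ also give this cell the same label, and have the same count $N_i$ at the start of its core.*

*Proof.* If $t'$ and $t''$ both lie in an interval $\{t_0+1,\dots,t_0+\Lambda\}$, then $N_i^{w'}(t_0)$ and $N_i^{w''}(t_0)$ are each within $\Lambda$ of $N_i^w(t_0)$. Thus they differ by at most $2\Lambda$.

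Apply this first to the block. At its start the difference is $3\Lambda_0(a_i'-a_i'')$, so $a'_i=a''_i$. Next apply it to the core of the block. Different block labels would make the difference at least three times the length of that core, so the labels agree. Since cells are balanced, the counts now agree at the start of every cell of the block. The same argument for the core of a cell proves the last statement. $\square$

### 4.3 The revenues

Fix a column $(b,Z)$. For $s\in\mathbb F$, call cell $(s,l_s)$ of block $b_0$ the *active cell $s$*. We define a 0-1 revenue vector $c=c(b,Z)$ as follows. Set $c^i_{jt}=1$ exactly when $t$ lies in a window of some active cell $s$ and there is a row such that

- its reference schedule has $x^i_{jt}=1$, and
- the point $\xi$ selected by this row and the column satisfies $e_{is}(\xi)=0$.

Such a row is a *witness* for $(i,j,t)$. A job is *rewarded* in a schedule if it earns 1. Let $M$ be the number of windows in one cell.

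**Theorem 4.2** *Let $c=c(b,Z)$.*

*(i) If $w$ is the reference schedule of a row $(a,Y)$ and $\xi=(Z[a],Y[b])$, then*

$$c\cdot x(w)=M\,\big|\{(i,s):e_{is}(\xi)=0\}\big| .$$

*(ii) Every schedule $w$ satisfies*

$$c\cdot x(w)\le Mp\left(k-1+m\binom mk\frac dp+\binom m2\frac mH\right).$$

*Proof.* (i) The schedule has one job of chain $i$ in each of the $M$ windows of active cell $s$. If $e_{is}(\xi)=0$, the row itself is a witness for all of them. Conversely, suppose that one of them has a witness. By Observation 4.1, the witness and the given row select the same values of $z_i$, $\mu$ and $\beta_s$. Hence $e_{is}(\xi)=0$.

(ii) Choose a witness for each rewarded job of $w$. By Observation 4.1, all witnesses for chain $i$ have the same $a_i$ and the same label $\mu$ of block $b_0$. They therefore determine one polynomial $\alpha_i=z_i+\mu_i\in V$. If chain $i$ has no rewarded job, put $\alpha_i=0$.

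Suppose that chain $i$ has a rewarded job in active cell $s$. Its witnesses in this cell share the label $\sigma_{is}$ of the cell, and

$$\alpha_i(s)+i^{k-1}s^d=\sigma_{is}(i). \tag{11}$$

They also share their count $N_i$ at the start of the core. Let $\hat w$ be the restriction of $w$ to this core. There is thus a single integer $o_{is}$ such that

$$N_i^{\hat w}(t)=o_{is}+N_i^{W(\sigma_{is})}(t)$$

at every position $t$ of the core where chain $i$ is rewarded.

By Theorem 4.1, at most $\binom m2M/H$ windows of the cell contain rewarded jobs of two chains with different labels. In every other window, all rewarded chains have the same label. By (11), there are at most $k-1$ such chains unless $s$ is exceptional for $\alpha_1,\dots,\alpha_m$.

A chain earns at most 1 in a window. Hence a non-exceptional active cell yields at most $M\big(k-1+\binom m2m/H\big)$, and an exceptional one yields at most $Mm$. Observation 3.1 completes the proof. $\square$

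### 4.4 The lower bound

*Proof of Theorem 2.1(ii).* We may assume $\varepsilon<1$. We have $2\le k\le m$ and $\rho(k-1)<m$. Choose $0<\zeta<1$ so small that

$$\gamma=\frac{\rho(k-1+\zeta)}m\qquad\text{satisfies}\qquad\gamma(1+\zeta)<1-\zeta .$$

Choose an integer $g>(m+1)^2/\varepsilon$. Then choose $p$ and $H$ so large that Theorem 3.2 applies and the bound in Theorem 4.2(ii) is at most $Mp(k-1+\zeta)$. None of these choices depends on $n$. Finally take $L=\lceil n^{(m+1)/g}\rceil$. By (10),

$$q=\Theta\big(n^{1-(m+1)/g}\big).$$

Let $Q$ be a semidefinite relaxation of size $r$ with gap at most $\rho$ on 0-1 revenues. By Theorem 4.2(ii), for every column the affine function

$$x\mapsto\gamma-\frac{c(b,Z)\cdot x}{Mmp}$$

is nonnegative on $Q$. By Theorem 4.2(i), its value at the reference schedule of a row is

$$f(\xi)=\gamma-\frac1{mp}\sum_{i,s}\mathbf 1\{e_{is}(\xi)=0\}.$$

Every $\xi\in\Omega$ is selected by some row and column, so $0\le f\le\gamma<1$. Observation 2.1 gives a factorization of order $r+1$ of the form required by Theorem 3.1. The pseudo-density of Theorem 3.2 satisfies

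$$\mathbb E[Df]\le\gamma(1+\zeta)-(1-\zeta)<0 .$$

Both $f$ and $D$, as well as $\nu=m+1+p$, are independent of $n$.

It remains to bound $\pi^*$. Any $k^*$ of the addresses $a_i$ take prescribed values with probability at most $q^{-k^*}$. This is clear for PSP$_m$ and CSP$_m$. For ShP$_m$ we have $k^*\le m-1$. If $a_m$ is among the prescribed addresses, then some $a_i$ with $i<m$ is not, and conditioning on all the other free coordinates leaves at most one value for it.

Let $U$ be a set that is not good. It contains a variable of $\mathcal V_2$, whose address determines $b_0$. Moreover, one of two cases occurs.

- $U$ contains at least $k$ of the $z_i$. Then $\pi(U)\le q^{-k^*}\cdot q^{-1}$.
- $U$ contains more than $g$ of the $\beta_s$. Then $\pi(U)\le L^{-g}\le n^{-(m+1)}\le q^{-k^*-1}$.

Theorem 3.1 now yields

$$(r+1)\big(\ln(2r+2)\big)^\nu\ \ge\ c_0\,q^{k^*+1}\ =\ \Omega\big(n^{k^*+1-(m+1)^2/g}\big).$$

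Since $(m+1)^2/g<\varepsilon$, we get $r\ge n^{k^*+1-\varepsilon}$ for all sufficiently large $n$. $\square$

### 4.5 Two corollaries: exact formulations and PSP$_2$

Taking $\rho=1$ gives the size of the smallest complete description with auxiliary variables.

**Corollary 4.1** *Fix $m\ge2$ and assume the conditions on $n_0,\dots,n_m$ in Theorem 2.1(ii). The minimum size of a linear or semidefinite formulation whose projection is exactly $P$ is $n^{m+1+o(1)}$ for $P^m_{PS}$ and $P^m_{CS}$, and $n^{m+o(1)}$ for $P^m_{Sh}$.*

The theorem also applies to large families of inequalities that are implied by a small formulation. The *conflict graph* of PSP$_2$ has a vertex for each variable, and two variables are adjacent if no schedule sets both to 1.

**Corollary 4.2** *Fix $\kappa>0$ and let $n_1,n_2\ge\kappa n$. Add to the linear relaxation of the time-indexed formulation of PSP$_2$ all inequalities of [2, Section 3] and all clique inequalities of the conflict graph. The gap of the resulting relaxation on 0-1 revenues tends to $2$ as $n\to\infty$.*

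*Proof.* The constraints involving one chain describe its polytope exactly [2, Theorem 3.8], so the gap is at most 2. By Theorem 2.1(ii), it suffices to find a semidefinite relaxation of size $O(n^2)$ that implies all the listed inequalities.

The formulation and the families in Theorems 3.1–3.6 of [2] have $O(n^2)$ members. Each of the two families in Theorem 3.7 of [2] has the form

$$\varphi_{vt}(x)+\psi_{vs}(x)\le1\qquad(t<s),$$

where $\varphi_{vt}$ and $\psi_{vs}$ are linear, and $v$ is the index written there as $t-i$ or $t-j$. Such a family is the projection of the $O(n^2)$ inequalities

$$y_{v,t+1}\ge\varphi_{vt}(x),\qquad y_{v,s+1}\ge y_{vs},\qquad y_{vs}+\psi_{vs}(x)\le1 .$$

Finally, the theta body of a graph with $N$ vertices has a semidefinite formulation of order $N+1$. It contains the incidence vectors of all stable sets and satisfies all clique inequalities [12, Chapter 9]. For the conflict graph, $N=O(n^2)$. $\square$

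## 5 Conclusions

For a fixed number of chains of length $\Omega(n)$, we have found the size exponent needed for each constant gap $1\le\rho<m$. The result covers partial schedules, and complete schedules with either $\Omega(n)$ idle slots or none. In each case the optimal exponent is attained by imposing the dynamic programming formulation on all groups of $\lceil m/\rho\rceil$ chains. Semidefinite constraints do not lower it.

The lower bounds are asymptotic, with large constants, and concern the worst revenue for a relaxation chosen in advance. They do not exclude that a few cuts generated for one objective are effective, and they do not provide a list of facets. Three questions remain open:

- whether the factor $n^{o(1)}$ can be removed;
- what the trade-off is for regular revenues, which are non-increasing in the completion time, unlike those constructed here;
- how the exponent for CSP$_m$ changes when the number of idle slots grows more slowly than $n$.
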